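# Structure Identification for Ultrahigh-Dimensional Image-on-Scalar Regression With Misregistered Images

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Image-on-scalar regression presumes that a pixel marks the same location in every subject. Registration error that depends on the covariates can create or erase a spatially varying effect. This article determines how large an effect must be to be identified as varying when each image undergoes an unknown deformation. The deformation moves points by at most $\delta$ and may depend on the covariates and on the image.

We assume Lipschitz images, Lipschitz surjective deformations, Gaussian pixel noise, and image extremes whose locations are spread over the domain. The covariate law is known, and each covariate has at least three effective levels given the others. There are $n$ subjects, $p\le e^n$ covariates and $N$ evenly spread pixels in dimension $D\ge2$, with $n$ at most polynomial in $N$. The minimax threshold then has order

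$$\min\Big[\lambda+N^{-1/D}+\delta,\ \big\{\lambda+(\log N/N)^{1/(D+2)}\big\}^{1/2}\Big],\qquad \lambda=(\log p/n)^{1/2}.$$

For densely sampled images it never exceeds order $(\log p/n)^{1/4}$, however poor the registration. For a two-level covariate there is no such cap. The covariate law need not be known for genotype-coded covariates with boundedly many varying effects. Under further Gaussian, support and injectivity conditions, semialgebraic coefficient functions are identified up to one common homeomorphism.

**KEYWORDS:** Imaging data; Minimax lower bound; Registration; Varying coefficient models

## 1. Introduction

Large imaging studies relate brain images to clinical and genetic variables after mapping each image to a template. On the template $\Omega\subset\mathbb R^D$, a standard description of subject $i$ is the spatially varying coefficient model (SVCM)

$$Z_i(s)=\mu(s)+\sum_{k=1}^pX_{ik}f_k(s)+\eta_i(s),\qquad i=1,\dots,n,\tag{1}$$

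where $\eta_i$ is individual image variation (Zhu, Fan, and Kong 2014). Li, Wang, and Wang (2020) studied this model with $p\gg n$. Their aim was to sort the covariates into a set $\mathcal A_v$ with nonconstant $f_k$, a set $\mathcal A_c$ with $f_k\equiv\alpha_k\ne0$, and an inactive set.

That theory treats the map to the template as exact. In this article the observation at pixel $s_j$ is instead

$$Y_{ij}=Z_i\{\phi_i(s_j)\}+\varepsilon_{ij},\qquad j=1,\dots,N,\tag{2}$$

where $\phi_i$ is an unknown deformation of $\Omega$. Age, disease and genotype all affect anatomy, so $\phi_i$ cannot be assumed independent of the covariates. If $\phi_i(s)=s+\delta X_{ik}v(s)$, an inactive covariate acquires the apparent coefficient $\delta v^\top\nabla\mu$, to first order. This is the objection of Bookstein (2001) to voxel-based analysis; see also the reply of Ashburner and Friston (2001). It suggests that effects smaller than $\delta$ cannot be identified with any number of subjects.

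We show that this conclusion holds for two-level covariates and can fail for covariates with three or more levels, such as allele counts. Put

$$\lambda=(\log p/n)^{1/2},\qquad h=N^{-1/D},\qquad b=(\log N/N)^{1/(D+2)}.$$

Our main result, Theorem 4, concerns Lipschitz images and deformations, a known covariate law with three or more effective levels, and extremes whose locations are spread over $\Omega$. When $n$ is at most polynomial in $N$, the smallest spatial variation that can be reliably identified has order

$$\min\{\lambda+h+\delta,\ (\lambda+b)^{1/2}\}.\tag{3}$$

The upper and lower bounds match up to constants. The domain may have holes or several components.

The upper bound rests on the range of an image, its maximum minus its minimum. No deformation changes the range, and no constant effect changes it. A varying effect makes the expected squared range strictly convex in its covariate, and three levels reveal that convexity. The lower bound shows that a deformation can cancel everything below second order, and that pixel noise can conceal the second-order remainder.

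Separating amplitude from phase variation is a classical problem in functional data analysis (Kneip and Gasser 1992; Marron et al. 2015). Identification usually requires structure on the warps or on the amplitude process (Chakraborty and Panaretos 2021). Optimal rates are known for recovering a template under random shifts (Bigot and Gadat 2010; Bandeira, Niles-Weed, and Rigollet 2020), where slow rates also arise from cancellation of low-order terms. We know of no earlier minimax result for (1)–(2) with covariate-dependent deformations.

Several tools are borrowed. Use of a known conditional covariate law follows Candès et al. (2018). Second-order contrasts go back to Li (1992), and Xu, Chen, and Lafferty (2016) used convexity for variable screening. Our moment matching follows Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2019). Theorem 5 uses the Euler characteristic transform of Turner, Mukherjee, and Boyer (2014).

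Section 2 gives the procedure and its guarantees. Section 3 establishes the minimax threshold, Section 4 treats the coefficient functions themselves, and Section 5 discusses limitations. All proofs are in the supplementary materials at the end.

## 2. The Misregistered SVCM and Its Structure Identification

Throughout, $D\ge2$, $p\ge3$, $\log p\le n$ and $0\le\delta\le\operatorname{diam}\Omega$. For a function $g$ on $\Omega$, let $\operatorname{osc}g=\max g-\min g$ and $\|g\|_{\rm Lip}=\|g\|_\infty+\operatorname{Lip}(g)$. We measure spatial variation by $\|g\|_\circ$, the standard deviation of $g$ under the uniform distribution $\nu$ on $\Omega$. Let $\|g\|_N$ and $\|g\|_{\circ,N}$ be the root mean square and the standard deviation of the pixel values. Write $Z_x=\mu+\sum_kx_kf_k+\eta$, and let $B(s,r)$ denote a closed ball.

### 2.1. The Identification Method

Let $X_{-k}$ collect all covariates except the $k$th. Define

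$$V_k=X_k-\mathrm E(X_k\mid X_{-k}),\qquad v_k=\mathrm EV_k^2 .$$

Let $W_k$ be the residual of $X_k^2$ after least squares projection on $1$ and $X_k$, under the conditional law given $X_{-k}$. If that law has at most two support points, then $W_k=0$.

For each subject, average the pixels within distance $b$ of each $s_j$. Let $\widehat M_i$ and $\widehat m_i$ be the largest and smallest of these $N$ averages. Compute

$$\widehat f_k(s_j)=\frac1{nv_k}\sum_iV_{ik}Y_{ij},\qquad
\widehat\theta_k=\frac1n\sum_iW_{ik}(\widehat M_i-\widehat m_i)^2,\qquad
\widehat\alpha_k=\frac1{nv_k}\sum_iV_{ik}\widehat M_i .$$

With thresholds $t_1=C_1(\lambda+\delta)$ and $t_2=C_1(\lambda+b)$, the selected structure is

$$\begin{aligned}
\widehat{\mathcal A}_v&=\{k:\|\widehat f_k\|_{\circ,N}>t_1\ \text{or}\ \widehat\theta_k>t_2\},\\
\widehat{\mathcal A}_c&=\{k\notin\widehat{\mathcal A}_v:\|\widehat f_k\|_N>t_1\ \text{or}\ |\widehat\alpha_k|>t_2\}.
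\end{aligned}\tag{4}$$

No deformation is estimated. The tests based on $\widehat\theta_k$ and $\widehat\alpha_k$ do not use $\delta$.

### 2.2. Theoretical Properties

**Assumption 1 (Domain and pixels).** The set $\Omega$ is compact and is the closure of its nonempty interior. We have $C_0h\le b$. For $s\in\Omega$ and $C_0h\le r\le1$, the number of pixels in $B(s,r)$ lies between $Nr^D/C_0$ and $C_0Nr^D$.

**Assumption 2 (Images and errors).** We have $\|\mu\|_{\rm Lip}+\sum_k\|f_k\|_{\rm Lip}\le L$. The pairs $(X_i,\eta_i)$ are iid, $\eta_i$ is independent of $X_i$, and $\mathrm E\exp(\|\eta_i\|_{\rm Lip}^2/L^2)\le2$. The $\varepsilon_{ij}$ are iid centered Gaussian with fixed variance $\sigma^2>0$, independent of these pairs.

**Assumption 3 (Deformations).** Each $\phi_i$ maps $\Omega$ onto $\Omega$, is $K$-Lipschitz, and satisfies $\sup_s|\phi_i(s)-s|\le\delta$. The deformations may be random and may depend arbitrarily on all other variables.

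**Assumption 4 (Extremes).** For each $x\in[-1,1]^p$ there are a random maximizer $s^+$ and a random minimizer $s^-$ of $Z_x$ such that

$$\mathrm E\{g(s^+)-g(s^-)\}^2\ge\kappa\|g\|_\circ^2\quad\text{for all continuous }g,$$

where $\kappa>0$. Ties may be broken by randomization.

**Assumption 5 (Covariates).** We have $X\in[-1,1]^p$ and $v_k\ge\omega>0$ for all $k$.

Call covariate $k$ *graded* if also $\mathrm EW_k^2\ge\omega$. This is the precise meaning of having three effective levels. Constants $c,C,C_1$ may depend on $\Omega,C_0,L,\sigma,K,\kappa,\omega$, but not on $n,p,N,\delta$.

**Remark 1.** The law of $\eta$ is unknown and need not be Gaussian. The summability in Assumption 2 replaces sparsity. Taking $\delta=\operatorname{diam}\Omega$ removes all restriction on displacement.

Assumption 4 cannot simply be dropped. Let $\eta=0$, let $\mu$ be the first coordinate function, and let $f$ be supported in a ball inside $\Omega$ with $\operatorname{Lip}(f)<1$. Then $\mu+xf$ is exactly a deformation of $\mu$ for every $|x|\le1$.

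The next result verifies Assumption 4 for common Gaussian models, including Matérn fields with smoothness above two.

**Proposition 1.** Let $\Omega$ be as in Assumption 1 and lie in the interior of a closed ball $\mathbb B$. Suppose $\eta$ is a centered Gaussian field with paths in $C^2(\mathbb B)$, and its Cameron–Martin space contains $C^\infty(\mathbb B)$. If $\|\mu+\sum_kx_kf_k\|_{C^2(\mathbb B)}\le L'$ on $[-1,1]^p$, then Assumption 4 holds with $\kappa$ depending only on $\Omega$, $L'$ and the law of $\eta$.

Define $Q(x)=\mathrm E(\operatorname{osc}Z_x)^2$ and $\theta_k=\mathrm E\{W_kQ(X)\}$. Neither is affected by the deformations.

**Theorem 1.** Under Assumptions 2, 4 and 5, the function $Q(x)-\kappa\|\sum_kx_kf_k\|_\circ^2$ is convex on $[-1,1]^p$. Moreover, $\theta_k=0$ if $f_k$ is constant, and in all cases

$$\theta_k\ge\kappa\,\mathrm E(W_k^2)\,\|f_k\|_\circ^2 .$$

**Theorem 2.** Under Assumptions 1–5, there are $C_1$ and $C$ such that the following hold together with probability at least $1-p^{-2}$.

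(i) $\widehat{\mathcal A}_v\subset\mathcal A_v$, and no inactive covariate is selected.

(ii) $\widehat{\mathcal A}_v$ contains every $k$ with $\|f_k\|_\circ\ge C(\lambda+h+\delta)$, and every graded $k$ with $\|f_k\|_\circ\ge C(\lambda+b)^{1/2}$.

(iii) For every $k\in\mathcal A_c$ we have $|\widehat\alpha_k-\alpha_k|\le t_2$. If also $|\alpha_k|\ge C\{\lambda+\min(\delta,b)\}$, then $k\in\widehat{\mathcal A}_c$.

For genotype-coded covariates, sparsity can replace knowledge of the covariate law.

**Theorem 3.** Suppose Assumptions 1–4 hold, $X\in\{-1,0,1\}^p$, and $|\mathcal A_v|\le q$. Suppose every configuration of at most $2q$ covariates has probability at least $\omega$. There is a procedure, using no further knowledge of the covariate law, with the following property. If $\|f_k\|_\circ$ is at least $C_q$ times (3) for all $k\in\mathcal A_v$, it returns $\mathcal A_v$ with probability at least $1-p^{-2}$. Here $C_q$ also depends on $q$.

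## 3. The Minimax Threshold

Fix a domain and pixels satisfying Assumption 1, and a covariate law satisfying Assumption 5. Consider all models that satisfy Assumptions 2–4 and have $\|f_k\|_\circ\ge\rho$ for every $k\in\mathcal A_v$. Let $\rho^*$ be the infimum of those $\rho$ for which one procedure returns $\mathcal A_v$ with probability at least $3/4$ in every such model.

**Theorem 4.** There are positive $L_0,K_0,\kappa_0$, depending only on $\Omega$, with the following property. Suppose $L\ge L_0$, $K\ge K_0$, $\kappa\le\kappa_0$, and $n\le N^a$ for a fixed $a$.

(i) If all covariates are graded, then

$$\rho^*\asymp\min\{\lambda+h+\delta,\ (\lambda+b)^{1/2}\}.$$

(ii) If some covariate takes only two values, then $\rho^*\asymp\lambda+h+\delta$.

(iii) If nonzero constant coefficients may be as small as $c\lambda$, no procedure returns $\mathcal A_c$ with probability $3/4$ in every model.

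The constants may also depend on $a$.

**Remark 2.** Suppose the images are densely sampled, in the sense that $N/\log N\ge(n/\log p)^{(D+2)/2}$. Then $b\le\lambda$, and the thresholds have the following orders.

| Registration error | Varying, graded | Varying, two-level | Constant versus zero |
|---|---|---|---|
| $\delta\le\lambda$ | $\lambda$ | $\lambda$ | $\lambda$ |
| $\lambda\le\delta\le\lambda^{1/2}$ | $\delta$ | $\delta$ | $\lambda$ |
| $\delta\ge\lambda^{1/2}$ | $\lambda^{1/2}$ | $\delta$ | $\lambda$ |

In this regime the lower bounds use only volume-preserving diffeomorphisms determined by the covariates. The table is therefore unchanged if the deformations are restricted to that class.

**Remark 3.** Outside the dense regime, polynomially many additional subjects do not compensate for limited resolution. For planar images and fixed $\delta>0$, the threshold stays above a multiple of $(\log N/N)^{1/8}$. This lower bound uses deformations that are not injective. It is the only part of Theorem 4 that needs $n\le N^a$.

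## 4. Identification of the Coefficient Functions

Composing $\mu$, $\eta$ and all the $f_k$ with one homeomorphism merely changes the template. Under Gaussian image variation and the conditions below, this is the only ambiguity in $f=(f_1,\dots,f_p)^\top$, although every subject has a separate deformation. Let

$$d(z,g)=\inf_\psi\|z-g\circ\psi\|_\infty,$$

with the infimum over homeomorphisms of $\Omega$. This is the natural pseudodistance of Donatini and Frosini (2004).

**Theorem 5.** Consider two models (1) on a compact $\Omega$, with continuous intercepts and continuous coefficient vectors $f$ and $f'$. In each, let $\eta$ be a continuous centered Gaussian field, independent of $X$, whose Cameron–Martin space contains that model's coefficient functions. Let the deformations be arbitrary random homeomorphisms. Suppose the support of $X$ has nonempty interior, and the two models give the same law for $(X,Z\circ\phi)$.

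(i) We have $d(u^\top f',u^\top f)=0$ for every $u\in\mathbb R^p$.

(ii) If $\Omega$, $f$ and $f'$ are semialgebraic, and $f$ and $f'$ are injective, then $f'=f\circ\psi$ for a single homeomorphism $\psi$.

**Remark 4.** The two covariance functions may differ. Continuous splines on a triangulation are semialgebraic. Injectivity says that no two locations share all their coefficients. Theorem 5 concerns completely observed images and asserts no rate.

## 5. Discussion

Covariate-dependent misregistration need not prevent structure identification. Under our assumptions and with dense sampling, a graded covariate with spatial variation $\rho$ needs order $\rho^{-2}\log p$ subjects under exact registration, and order $\rho^{-4}\log p$ without it. For a two-group comparison, no sample size removes the worst-case floor $\delta$.

The results have several limitations. Detection relies on the linearity of (1) in the covariates. The constant $\kappa$ can be very small when the mean image largely fixes the locations of the extremes, so the rates do not establish good power in any given study. No numerical study is reported. The terms $h$ and $b$ are specific to Lipschitz images, and we have not determined the resolution term for smoother images or for injective deformations.

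## Supplementary Materials

### S.1. Proof of Theorem 1

Let $x\pm u\in[-1,1]^p$ and $g=\sum_ku_kf_k$. Evaluation at the extremes of $Z_x$ gives

$$\operatorname{osc}(Z_x\pm g)\ge\big|\operatorname{osc}Z_x\pm\{g(s^+)-g(s^-)\}\big| .$$

Square both inequalities, add them and take expectations:

$$Q(x+u)+Q(x-u)-2Q(x)\ge2\kappa\|g\|_\circ^2.\tag{S.1}$$

The right side is the second difference of $\kappa\|\sum_kx_kf_k\|_\circ^2$. Since $Q$ is continuous, the convexity claim follows.

If $f_k$ is constant, then $Q$ does not depend on $x_k$. As $\mathrm E(W_k\mid X_{-k})=0$, we get $\theta_k=0$.

For the last claim, condition on $X_{-k}$. Either $W_k=0$, or $W_k$ is the monic orthogonal polynomial $(X_k-r_1)(X_k-r_2)$ with $-1<r_1<r_2<1$. In particular $|W_k|\le4$.

In the second case, $G(x_k)=Q(x)-\kappa\|f_k\|_\circ^2x_k^2$ is convex. Let $\ell$ be its affine interpolant at $r_1$ and $r_2$. Then $W_k(G-\ell)\ge0$ pointwise, and $W_k$ is orthogonal to $\ell$. Thus $\mathrm E(W_kG)\ge0$. Since $\mathrm E(W_kX_k^2)=\mathrm EW_k^2$, the claim follows. ∎

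### S.2. Proof of Theorem 2

Write $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the subexponential and sub-Gaussian norms. We use Bernstein's inequality in a Hilbert space (Pinelis 1994). If $\xi_i$ are iid and $\|\xi_i\|$ has $\psi_1$-norm at most $B$, then

$$\Pr\Big\{\Big\|\frac1n\sum_i\xi_i-\mathrm E\xi_1\Big\|>CB\big(\sqrt{t/n}+t/n\big)\Big\}\le2e^{-t}.\tag{S.2}$$

We apply it $O(p)$ times, with $t$ a large multiple of $\log p$.

Let $M_i=\max Z_i$, $m_i=\min Z_i$ and $\Lambda_i=\|Z_i\|_{\rm Lip}$. The function $Z_i\circ\phi_i$ has the same extreme values as $Z_i$ and is $K\Lambda_i$-Lipschitz. Every point of $\Omega$ is within $b$ of a pixel. Hence

$$\max(|\widehat M_i-M_i|,|\widehat m_i-m_i|)\le e_i:=2Kb\Lambda_i+\max_j|\bar\varepsilon_{ij}|,$$

where $\bar\varepsilon_{ij}$ is the local noise average. Its variance is at most $C_0\sigma^2/(Nb^D)=C_0\sigma^2b^2/\log N$. Therefore $\|e_i\|_{\psi_2}\le Cb$. The pairs $(\Lambda_i,e_i)$ are iid and do not involve the deformations.

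We also have

$$|(\widehat M_i-\widehat m_i)^2-(M_i-m_i)^2|\le8e_i(\Lambda_i+e_i),\qquad
|Y_{ij}-Z_i(s_j)-\varepsilon_{ij}|\le\delta\Lambda_i .$$

By (S.2) and $\log p\le n$, with the required probability,

$$\frac1n\sum_i\{e_i+e_i(\Lambda_i+e_i)\}\le Cb,\qquad \frac1n\sum_i\Lambda_i\le C.\tag{S.3}$$

The variables $W_{ik}(M_i-m_i)^2$ have mean $\theta_k$. The vectors $[V_{ik}\{Z_i(s_j)+\varepsilon_{ij}\}]_j$, measured in $\|\cdot\|_N$, have mean $v_kf_k$. When $f_k\equiv\alpha_k$, including $\alpha_k=0$, the variables $V_{ik}M_i$ have mean $v_k\alpha_k$. All have bounded $\psi_1$-norm. Since $|V_k|\le2$ and $|W_k|\le4$, (S.2) and (S.3) give

$$\max_k\|\widehat f_k-f_k\|_N\le t_1,\qquad
\max_k|\widehat\theta_k-\theta_k|\le t_2,\qquad
\max_{k\notin\mathcal A_v}|\widehat\alpha_k-\alpha_k|\le t_2$$

for large $C_1$. Together with Theorem 1, this proves (i), (iii) and the graded case of (ii).

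Finally, the Voronoi cells of the pixels have radius at most $C_0h$ and $\nu$-measure at most $C/N$. Comparing $f_k$ with its pixel mean on each cell gives

$$\|f_k\|_\circ\le C(\|f_k\|_{\circ,N}+h).\tag{S.4}$$

This proves the rest of (ii). ∎

### S.3. Proof of Theorem 3

If $\lambda$ exceeds a small constant, then for large $C_q$ the separation condition forces $\mathcal A_v=\emptyset$, and we return that set. Assume now that $\lambda$ is small.

If the second term attains the minimum in (3), summarize each subject by $(\widehat M_i-\widehat m_i)^2$ and put $t=C(\lambda+b)$. Otherwise use the spatially centered pixel vector and put $t=C(\lambda+\delta)$. Here $C$ depends on $q$. The corresponding ideal summaries are $(M_i-m_i)^2$ and the centered undeformed pixel vector. Their conditional means given $X$ depend only on $X_{\mathcal A_v}$.

A cell is a configuration of a set of at most $2q$ covariates. There are at most $(3p+1)^{2q}$ cells. Apply (S.2) to the cell indicators and to their products with the ideal summary, and use (S.3). With probability at least $1-p^{-2}$, every cell contains at least $\omega n/2$ subjects, and its average summary is within $t$ of its ideal mean.

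Call a set $T$ with $|T|\le q$ sufficient if the following holds. For every $T'\supset T$ with $|T'|\le2q$, any two cells of $T'$ that agree on $T$ have averages within $2t$. The set $\mathcal A_v$ is sufficient.

Suppose $T$ omits some $k\in\mathcal A_v$, and take $T'=T\cup\mathcal A_v$. For the range summary, (S.1) gives two cells that differ only in coordinate $k$ and whose ideal means differ by at least $\kappa\|f_k\|_\circ^2$. For the pixel summary, adjacent levels give a difference of $\|f_k\|_{\circ,N}$. In either case the difference exceeds $4t$ for large $C_q$, using (S.4) in the second case. So $T$ is not sufficient, and the smallest sufficient set is $\mathcal A_v$. ∎

### S.4. Proof of Theorem 4

The upper bounds follow from Theorem 2. For (i) it suffices to bound $\rho^*$ below by constant multiples of

$$\lambda,\qquad \min(\delta,\lambda^{1/2}),\qquad h,\qquad \min(\delta,b^{1/2}).$$

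Translate and dilate by a fixed factor of at least one, so that $B(0,9)\subset\Omega$. This changes Lipschitz norms of images by a fixed factor and leaves $\|\cdot\|_\circ$ unchanged. Displacement bounds in the new units imply the same bounds in the old units. A ball of radius at most $b$, centered in $\Omega$, still contains at most $C_0Nb^D$ pixels.

#### S.4.1. A Family of Admissible Models

Let $U$ be uniform on $B(0,3)$. Writing $s^{(l)}$ for the $l$th coordinate, put

$$F_U(s)=(5-|s-U|)_+,\qquad \chi(s)=(1-|s|)_+,\qquad g_l(s)=s^{(l)}\chi(s)/8\quad(l=1,2).$$

Then $\operatorname{Lip}(a_1g_1+a_2g_2)\le(a_1^2+a_2^2)^{1/2}/8$ and $\|g_2\|_\circ>0$.

**Lemma S.1.** Suppose that for each $x$, $Z_x$ equals $F_U+g$ up to an additive constant. Suppose $g$ is independent of $U$, is supported in $B(0,1)$, and has $\operatorname{Lip}(g)\le1/2$ with probability at least $1/3$. Then Assumption 4 holds with some $\kappa_0=\kappa_0(\Omega)$.

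*Proof.* On the stated event, $F_U+g$ decreases along every ray from $U$ and vanishes outside $B(U,5)$. Take $s^+=U$, and take $s^-$ uniform on $\Omega\setminus B(U,5)$. For continuous $z$, this gives $\mathrm E\{z(s^+)-z(s^-)\}^2\ge c\mathcal E$, where

$$\mathcal E=\int_{B(0,3)}\int_\Omega 1(|u-y|\ge5)\{z(u)-z(y)\}^2\,dy\,du .$$

Let $\bar z$ be the mean of $z$ on $\{8\le|y|\le9\}$. Jensen's inequality gives $\int_{B(0,3)}(z-\bar z)^2\le C\mathcal E$.

Each $y$ with $|y|\ge3$ is at distance at least $5$ from the ball $B(-5y/(2|y|),1/2)\subset B(0,3)$. Average the inequality

$$\{z(y)-\bar z\}^2\le2\{z(y)-z(u)\}^2+2\{z(u)-\bar z\}^2$$

over $u$ in that ball, and integrate over $y$. This yields $\int_\Omega(z-\bar z)^2\le C\mathcal E$. ∎

Below, $0<\tau\le1$. Unless stated otherwise, $\mu=g_1$, unspecified coefficients vanish, and there is no deformation. Every model satisfies Lemma S.1, and satisfies Assumption 2 with some $L_0(\Omega)$.

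#### S.4.2. Bounds From the Number of Subjects

Take $\eta=F_U+\xi_0+\xi_1g_1+\xi_2g_2$, with independent standard normal $\xi_l$. Let $P_0$ be the law of the data with no effects. We construct laws $P_1,\dots,P_p$, where only covariate $k$ is active under $P_k$. If $\mathrm{KL}(P_k\|P_0)\le(\log p)/6$ for all $k$, Fano's inequality bounds the worst-case error below by

$$1-\frac{(\log p)/6+\log2}{\log(p+1)}\ge\frac13 .$$

First let $f_k=\tau g_2$. This shifts $\xi_2$ by $\tau X_k$, so the divergence is at most $n\tau^2/2$. Hence $\rho^*\ge c\lambda$. The choice $f_k\equiv\tau$ shifts $\xi_0$ instead, and proves (iii).

Next fix a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,8]$ and to $0$ on $[9,\infty)$. Let $R_\vartheta$ rotate the first two coordinates of $s$ by the angle $\vartheta\zeta(|s|)$. For $|\vartheta|\le\pi/2$, this is a volume-preserving diffeomorphism of $\Omega$. Its Lipschitz constant is bounded, and its displacement is at most $9|\vartheta|$.

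The map $R_\vartheta$ is a rigid rotation on $B(0,8)$, and $\eta$ is constant outside that ball. So $\eta\circ R_\vartheta$ has the law of $\eta$. Also

$$(g_1+tg_2)\circ R_{\arctan t}=\sqrt{1+t^2}\,g_1.\tag{S.5}$$

Under $P_k$, now take $f_k=\tau g_2$ and $\phi_i=R_{\arctan(\tau X_{ik})}$. By (S.5), the only change from $P_0$ is a shift of $\xi_1$ by $\sqrt{1+\tau^2X_k^2}-1\le\tau^2/2$. The divergence is at most $n\tau^4/8$. Taking $\tau=c\min(\delta,\lambda^{1/2})$ gives the second bound.

Suppose now that $X_1$ takes only the values $x_0\pm x_1$. Take

$$\mu=g_1-\tau x_0g_2,\qquad f_1=\tau g_2,\qquad \phi_i=R_{\arctan\{\tau(X_{i1}-x_0)\}}.$$

By (S.5), the data have exactly the law of the model with intercept $\sqrt{1+\tau^2x_1^2}\,g_1$ and no effects. With $\tau=c\delta$, this gives the term $\delta$ in (ii).

#### S.4.3. The Bound From Pixel Spacing

Take $\eta=F_U$. The ball $B(0,1)$ contains $2N$ disjoint balls of radius $r=ch$. At least $N$ of them contain no pixel. Let $f_1$ be the sum of $(r/8)\chi\{(s-y)/r\}$ over the centers $y$ of these empty balls.

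Then $\int f_1^2\,d\nu\ge ch^2$. Since $f_1$ vanishes on more than half of $\Omega$, we have $\|f_1\|_\circ\ge ch$. The data are the same as when $f_1=0$, so $\rho^*\ge ch$. This also completes (ii).

#### S.4.4. The Bound From Pixel Noise

Two lemmas are needed. The first says that an image with a single peak can be reshaped freely if its maximum is preserved.

**Lemma S.2.** Let $Z$ and $G$ be $\Lambda$-Lipschitz on $B(u,5)$ and vanish on its boundary. Suppose $Z(u)=G(u)=M$ and $0\le G\le M$. Suppose $Z$ decreases at rate at least $1/2$ along every ray from $u$. Then $G=Z\circ\phi$ for a map $\phi$ of the ball onto itself that fixes the boundary. Its Lipschitz constant depends only on $\Lambda$, and its displacement is at most $2\|G-Z\|_\infty$.

*Proof.* Take $u=0$. For $H\in\{Z,G\}$ and a unit vector $e$, set $\Theta_H(te)=\{M-H(te)\}e$. Both maps are onto $B(0,M)$, and $\Theta_Z$ is a bijection. We use

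$$|te-t'e'|\le|t-t'|+t'|e-e'|\le3|te-t'e'| .$$

Since $0\le M-H(t'e')\le\Lambda t'$, both maps are Lipschitz. The inverse of $\Theta_Z$ is Lipschitz because $t'\le2\{M-Z(t'e')\}$ and

$$|t-t'|\le2|Z(te)-Z(t'e')|+2\Lambda t'|e-e'| .$$

Put $\phi=\Theta_Z^{-1}\circ\Theta_G$. This map preserves rays, fixes the boundary and satisfies $Z\circ\phi=G$. Finally, $|\phi(s)-s|\le2|Z\{\phi(s)\}-Z(s)|$. ∎

**Lemma S.3.** Let $J\ge1$ and $0\le\Delta\le1$. There are probability laws on $[0,1]$ and on $[0,1+\Delta]$ with the same first $J$ moments. Each puts mass at least $\frac12e^{-2J\sqrt\Delta}$ on its right endpoint.

*Proof.* Let $T_J$ be the Chebyshev polynomial. Interpolate at the $J+1$ extremal points of $T_J(2t-1)$ in $[0,1]$. This gives a signed measure $\pi$ on those points with $\int P\,d\pi=P(1+\Delta)$ for all polynomials $P$ of degree at most $J$.

The weights alternate in sign, so the total variation of $\pi$ is $T_J(1+2\Delta)\le e^{2J\sqrt\Delta}$. Write $[t]$ for a unit mass at $t$. The positive measures $\pi^++[1]$ and $\pi^-+[1]+[1+\Delta]$ have equal moments up to order $J$. Their common mass is at most $2e^{2J\sqrt\Delta}$. Normalize them. ∎

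We may assume $N$ is large, since the bound $ch$ covers bounded $N$. Put

$$C_2=\max(4e^3C_0/\sigma^2,\ a+2),\qquad J=\lceil C_2\log N\rceil,\qquad \gamma=(16C_2)^{-2}.$$

Let $\tau=c\min(\delta,b^{1/2})$ with $c\le\sqrt\gamma$, and let $w=\tau^2/\gamma$. Then $w\le b$, and $w\le\tau$ for large $N$.

Take $\eta=F_U$. The null model has no effects. The alternative has $f_1=\tau g_2$, and we first apply the rotation in (S.5). In law, the two images are then

$$Z^0=F_U+g_1,\qquad Z^1=F_U+\sqrt{1+\tau^2X_1^2}\,g_1,$$

with $U$ uniform and independent of $X$. Condition on $(X,U)$. Both images decrease along rays in $B(U,5)$, at rates between $3/4$ and $5/4$. Their maxima $M^l=Z^l(U)$ differ by at most $\tau^2$.

*Step 1: two random targets.* Set $\ell=\min(M^0,M^1)-w$ and

$$G(s)=\min\{\ell,\ Z^0(s)+(3\tau-|s-U|)_+\}.$$

Then $0\le G\le\ell$ and $\|G-Z^0\|_\infty\le3\tau$. Also $G=\ell$ on $B(U,\tau)$, and $G=0$ outside $B(U,5)$.

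Pack $B(U,\tau)$ with disjoint balls $B(y,w)$. Their number can be taken to be at least

$$c(\tau/w)^D\ge c(\gamma/b)^{D/2}\ge c(N/\log N)^{1/4}.$$

The two numbers $(M^l-\ell)/w$ are $1$ and $1+\Delta$ in some order, with $\Delta\le\gamma$. Draw $H^l_y$ independently from the law in Lemma S.3 whose right endpoint is $(M^l-\ell)/w$. Define

$$G^l(s)=G(s)+w\sum_yH_y^l\,\chi\{(s-y)/w\}.$$

Then $0\le G^l\le M^l$, $\operatorname{Lip}(G^l)\le5$ and $\|G^l-Z^l\|_\infty\le C\tau$.

*Step 2: the targets are deformations.* Each $H_y^l$ equals its right endpoint with probability at least $cN^{-1/8}$. Hence every subject has a center $y$ with $G^l(y)=M^l$, except with probability at most

$$n\exp\{-cN^{1/8}(\log N)^{-1/4}\}=o(1).$$

For such a center put $\psi(s)=s+(y-U)\chi\{(s-U)/(2\tau)\}$. This differs from the identity by a $1/2$-Lipschitz map supported in $B(U,2\tau)$. It is therefore a bi-Lipschitz homeomorphism of $\Omega$, with $\psi(U)=y$ and displacement at most $\tau$.

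Apply Lemma S.2 to $Z^l$ and $G^l\circ\psi$, and extend the resulting $\phi$ by the identity. Then $G^l=Z^l\circ\phi\circ\psi^{-1}$. Including the initial rotation, the full deformation has displacement at most $C\tau\le\delta$, for small $c$. Its Lipschitz constant is at most some fixed $K_0$. For a subject without such a center, omit this last deformation.

*Step 3: the targets are indistinguishable.* Outside the small balls the two targets coincide. Within one ball, the noisy pixels have a sufficient statistic that is Gaussian with mean $\beta H_y^l$ and variance one, where

$$\beta^2\le C_0Nb^{D+2}/\sigma^2=C_0\log N/\sigma^2 .$$

Expand the two mixture densities in Hermite polynomials relative to the standard Gaussian. The first $J$ moments agree and $0\le H_y^l\le2$. By Cauchy–Schwarz, the $L_1$ distance between the mixtures is at most

$$\Big\{\sum_{j>J}\frac{(2\beta)^{2j}}{j!}\Big\}^{1/2}\le\Big(\sum_{j>J}e^{-2j}\Big)^{1/2}\le e^{-J}.$$

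Here we used $j!\ge(j/e)^j$ and $J\ge4e^3\beta^2$.

Across all subjects, at most $nN$ small balls contain pixels, and they are conditionally independent. So the total variation distance between the two data laws is at most $nNe^{-J}+o(1)=o(1)$. Every procedure therefore errs with probability at least $1/2-o(1)$ in one of the two models. This gives $\rho^*\ge c\min(\delta,b^{1/2})$ and completes the proof. ∎

### S.5. Proof of Proposition 1

Fix distinct $u,u'\in\Omega$. Choose $r<1/2$ so that $B(u,2r)$ and $B(u',2r)$ are disjoint and lie in $\mathbb B$. Let $\zeta$ and $\zeta'$ be smooth cutoffs with values in $[0,1]$, supported in these balls and equal to one on $B(u,r)$ and $B(u',r)$.

Projection onto a finite-dimensional subspace of the Cameron–Martin space gives

$$Z_x=H+\zeta\{\xi_0(1-|s-u|^2)+\xi^\top(s-u)\}+\zeta'\{-\xi_0(1-|s-u'|^2)+\xi'^\top(s-u')\}.$$

Here $(\xi_0,\xi,\xi')$ is a nondegenerate Gaussian vector independent of $H$. Choose $\Lambda\ge1$, not depending on $x$, so that $H$, its gradient and its Hessian are bounded by $\Lambda$ with probability at least $1/2$. Work on this event, and let $7\Lambda/r^2\le\xi_0\le8\Lambda/r^2$.

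For $y\in B(u,r^2/4)$ and $y'\in B(u',r^2/4)$, set

$$\xi=2\xi_0(y-u)-\nabla H(y),\qquad \xi'=-2\xi_0(y'-u')-\nabla H(y').\tag{S.6}$$

Then $Z_x$ is strictly concave on $B(u,r)$, with its maximum there at $y$. Outside that ball,

$$Z_x\le\xi_0(1-r^2/2)+2\Lambda<\xi_0-\Lambda\le Z_x(u).$$

So $y$ is the unique maximizer on $\mathbb B$. Likewise $y'$ is the unique minimizer.

The map (S.6) is injective, has bounded image, and has Jacobian at least one in absolute value. By a change of variables, the law of $(s^+,s^-)$ dominates a positive multiple of Lebesgue measure on a neighborhood of $(u,u')$ in $\Omega^2$. The multiple does not depend on $x$.

Choose $r_0$ so that every ball of radius $r_0$ has $\nu$-measure at most $1/4$. By compactness, the law of $(s^+,s^-)$ dominates $c\,\nu\otimes\nu$ on $\{|y-y'|\ge r_0\}$. For any $y$ and $y'$, the points $z$ at distance at least $r_0$ from both have $\nu$-measure at least $1/2$. Average

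$$\{g(y)-g(y')\}^2\le2\{g(y)-g(z)\}^2+2\{g(z)-g(y')\}^2$$

over these $z$, and integrate over $y$ and $y'$. This gives Assumption 4. ∎

### S.6. Proof of Theorem 5

For continuous $g$, the functional $d(\cdot,g)$ is $1$-Lipschitz and invariant under homeomorphisms. Hence $\Psi_g(x)=\mathrm E\,d(Z_x,g)$ is continuous, and it is the same in both models on the support of $X$. The Cameron–Martin formula gives

$$\Psi_g(x)=\mathrm E\{d(\mu+\eta,g)\exp(x^\top\xi-x^\top\Gamma x/2)\},$$

for a centered Gaussian vector $\xi$ with covariance $\Gamma$. The first factor is square integrable by Fernique's theorem, so $\Psi_g$ is entire. The two models therefore have the same $\Psi_g$ on all of $\mathbb R^p$.

Take $x=tu$ and $g=tu^\top f$ with $t>0$. Comparing the two models gives

$$t\,d(u^\top f',u^\top f)-\mathrm E\|\mu'+\eta'\|_\infty\le\Psi_g(tu)\le\mathrm E\|\mu+\eta\|_\infty .$$

Letting $t\to\infty$ proves (i).

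For (ii) we use two published facts.

(a) Let $g$ be a continuous semialgebraic function on a compact semialgebraic set. For each $t$ and all small $\epsilon>0$, the inclusion $\{g\le t\}\subset\{g\le t+\epsilon\}$ is a homotopy equivalence (Bochnak, Coste, and Roy 1998, chap. 9).

(b) A compact semialgebraic subset of $\mathbb R^p$ is determined by the Euler characteristics of its intersections with all closed half-spaces (Ghrist, Levanger, and Mai 2018; Curry, Mukherjee, and Turner 2022).

Put $g=u^\top f$ and $g'=u^\top f'$. By (i), the inclusion $\{g'\le t\}\subset\{g'\le t+2\epsilon\}$ factors through a homeomorphic copy of $\{g\le t+\epsilon\}$. By (a), each Betti number of $\{g'\le t\}$ is at most that of $\{g\le t\}$. By symmetry they are equal.

Since $f$ and $f'$ are embeddings, $f(\Omega)$ and $f'(\Omega)$ have the same Euler characteristic in every closed half-space. By (b) these sets coincide. The homeomorphism $\psi=f^{-1}\circ f'$ proves (ii). ∎
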